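# On the Edges of Images Generated by Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is determined which edges can occur in images generated by convolutional neural networks with $L^p$ kernels at infinite resolution. With $L$ layers, ReLU activation and a measure as input, polygons can be generated if and only if $(L-1)(p-1)<1$, and discs if and only if $2(L-1)(p-1)<1$. Between the two thresholds every $C^2$ edge is straight, and below both every bounded image of bounded variation occurs. The proof rests on a sharp trace inequality for multiple convolutions and covers all dimensions and layer-dependent exponents. For $p=2$, the regularizer that weight decay induces on an $N\times N$ image is identified: at every depth it is, up to a factor $\log^2N$, a power of the $\ell^1$ norm of the Fourier coefficients. As a consequence, and up to logarithms, training with weight decay $\lambda$ reproduces polygons with squared error at most $\lambda$, but discs with squared error $\lambda^{L/(L+1)}$.

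## 1. Introduction

Convolutional neural networks (CNNs) with images as outputs, such as the U-net [15] or the deep image prior [20], compete with variational methods that model edges as jump discontinuities [16]. Habring and Holler [8] showed that the two approaches are in conflict. They identified an infinite resolution limit of CNNs and proved that its output is continuous whenever the kernels are square integrable, as enforced by weight decay. They recommended other regularizers and pointed to $L^p$ penalties with $1<p<2$. This leaves two questions: i) Which penalties allow which edges? ii) If weight decay is used nonetheless, what does it penalize in the image, and how strongly are edges blurred?

We answer both. The answer to the first depends on the depth $L$ and on the curvature of the edge. For planar images, ReLU activation and measure valued inputs as in [5, 8], Theorem 2.6 gives three regimes.

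| Exponent of the kernels | Generated images |
|---|---|
| $p\ge 1+\frac1{L-1}$ | only continuous images |
| $1+\frac1{2(L-1)}\le p<1+\frac1{L-1}$ | all images that are piecewise smooth on polygons, but none with a curved $C^2$ edge |
| $1<p<1+\frac1{2(L-1)}$ | all bounded images of bounded variation |

The first threshold comes from Young's inequality. The second requires a new inequality for the restriction of a multiple convolution to a curved hypersurface (Theorem 2.3).

For the second question, Theorem 3.2 shows that weight decay in a wide ReLU network of any depth acts on the image like a Fourier $\ell^1$ penalty. It follows that the preference for straight edges persists for $p=2$. Resolving an edge to width $\delta$ requires weights that are polynomial in $1/\delta$ for a disc, but only polylogarithmic for a polygon (Theorem 3.3).

To our knowledge, the closest result on the first question is that of [8], which is the case $p=2$ of the first row above. Other continuum interpretations of U-nets are reviewed in [3]. For two factors with equal exponents, our trace inequality is the estimate of Strichartz [19] and Littman [12], on which the proof builds. Restrictions of convolutions to affine subspaces are studied in [6], and Lebesgue points of Fourier transforms on curves in [13]. Regularizers induced by weight decay have been computed for linear CNNs [7, 9]. For ReLU networks, bounds in the limit of infinite depth [21] and structural results for fully connected layers [14] are available. We are not aware of an earlier explicit description for nonlinear convolutional generators of arbitrary fixed depth.

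**Outline of the paper.** Section 2 introduces the model and classifies the edges that can be generated. Section 3 treats $L^2$ regularization and network training quantitatively. Section 4 transfers the obstructions to networks on pixel grids. Two auxiliary results are proven in Appendix A.

## 2. Edges of Convolutional Neural Networks in Function Space

Let $d\ge2$, and let $\Omega,\Sigma\subset\mathbb R^d$ be bounded, open, axis-parallel boxes with $0\in\Sigma$. For a function or measure $u$ on $\overline\Omega$, we write $\bar u$ for its extension to $\mathbb R^d$ by repeated reflection across the faces of $\Omega$. Kernels are extended by zero. Vectors and matrices carry the Euclidean norm $|\cdot|$ of their entries. We set $Q_\rho=[-\rho,\rho]^d$ and $\beta_\rho=\chi_{Q_\rho}/|Q_\rho|$.

The set $S_f$ consists of the points $z\in\Omega$ at which $f$ has no approximate limit, that is, no number $c$ satisfies $\beta_\epsilon*|f-c|(z)\to0$ as $\epsilon\to0$. It contains all jump points of $f$ [1, Section 3.6]. A polytope is a finite union of $d$-simplices with disjoint interiors. The positive constants $c,C$ may change from line to line.

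We use the model of [8], with several channels and one exponent per layer.

**Definition 2.1** (Function space CNN). Let $L\ge2$, $p_0\in[1,\infty)$, $p_1,\dots,p_L\in(1,\infty)$, and let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz continuous. Take channel numbers $n_0,\dots,n_{L-1}\in\mathbb N$ and $n_L=1$, kernels $w_l\in L^{p_l}(\Sigma)^{n_l\times n_{l-1}}$ and biases $b_l\in\mathbb R^{n_l}$. The input $\mu$ lies in $L^{p_0}(\Omega)^{n_0}$. If $p_0=1$, it may be any finite $\mathbb R^{n_0}$-valued Radon measure on $\overline\Omega$. On $\Omega$ we set

$$u_0=\mu,\qquad u_l=\sigma(w_l*\bar u_{l-1}+b_l)\quad(1\le l<L),\qquad \mathcal{NN}(\mu,w,b)=w_L*\bar u_{L-1}+b_L .$$

A function is an *output* if it equals $\mathcal{NN}(\mu,w,b)$ almost everywhere for some channel numbers and some $\mu,w,b$.

Given a finite family of exponents $p_l$, put $a_l=1-1/p_l$, fix an index $j$ for which $a_j$ is maximal, and define

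$$a_*=\sum_{l\ne j}a_l,\qquad \Theta_k=a_j+(k+1)\,a_*,\qquad k=0,\dots,d-1 .$$

In the main case $p_0=1$, $p_1=\dots=p_L=p$, one has

$$\Theta_k<1\iff (k+1)(L-1)(p-1)<1. \tag{2.1}$$

The obstructions to edges will use only the following property of the network.

**Lemma 2.2** (Majorization). *Every output can be written as*

$$f=b+w*u\ \text{ on }\Omega,\qquad |u|\le v_0*\dots*v_{L-1}\ \text{ on }\mathbb R^d, \tag{2.2}$$

*where $b\in\mathbb R$, the functions $w\in L^{p_L}$ and $0\le v_l\in L^{p_l}$ have compact support, and $w,u$ are vector valued. If $p_0=1$, then $v_0$ is a finite measure.*

*Proof.* For $l\ge1$ let $v_l(x)=\beta_1(x)+\sum|w_l|(\pm x_1,\dots,\pm x_d)$, where the sum runs over all signs. Since $|\sigma(t)|\le C(1+|t|)$ and $\int v_l\ge1$, we have

$$1+|\bar u_l|\le C\,v_l*(1+|\bar u_{l-1}|)$$

on $\Omega$. As $v_l$ is even in each variable, both sides are invariant under the reflections across the faces of $\Omega$. Hence the inequality holds on $\mathbb R^d$ and can be iterated. Take $w=w_L$ and $u=\bar u_{L-1}\chi_{\Omega-\Sigma}$, and let $v_0$ be the restriction of $C(1+|\bar\mu|)$ to a large cube. ∎

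For $1\le k\le d-1$, call a measure $\nu$ *$k$-curved* if, after a rotation,

$$\int g\,\mathrm d\nu=\int_{\mathbb R^{d-1}}g(x',\phi(x'))\,\eta(x')\,\mathrm dx',$$

where $0\le\eta\in C_c^\infty$ and the Hessian of $\phi\in C^\infty$ has rank at least $k$ on $\operatorname{supp}\eta$. For $d=2$ we require only $\phi\in C^2$. Convolutions of nonnegative Borel functions are understood pointwise, with values in $[0,\infty]$.

**Theorem 2.3** (Trace inequality). *Let $\nu$ be $k$-curved. Let $(p_l)_l$ be a finite family in $(1,\infty)$ with $\Theta_k=1$, and put $r=1/((k+2)a_*)$. Then the convolution $F$ of any nonnegative functions $v_l\in L^{p_l}(\mathbb R^d)$ satisfies*

$$\Big(\int F^r\,\mathrm d\nu\Big)^{1/r}\le C\prod_l\|v_l\|_{p_l}.$$

*Proof.* Normalize so that each $g_l=v_l^{p_l}$ has integral one. The convolution $G_l$ of all $g_i$ with $i\neq l$ then has integral one as well. Put $s=\frac{k+1}{k+2}$ and $\Phi_l=g_l^s*G_l^s$. The exponent conjugate to $1/s$ is $k+2$, so Hölder's inequality and Lemma A.1 give

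$$\int\Phi_l\,\mathrm d\nu\le\|g_l^s\|_{1/s}\,\|\nu*G_l^s(-\,\cdot)\|_{k+2}\le C. \tag{2.3}$$

We claim that

$$F(z)\le\prod_{l\ne j}\Phi_l(z)^{(k+2)a_l} \tag{2.4}$$

at every $z$ where all $\Phi_l(z)$ are finite, hence $\nu$-almost everywhere. Then $F^r\le\prod_{l\ne j}\Phi_l^{a_l/a_*}$, and the theorem follows from (2.3) and Hölder's inequality.

Fix such a point $z$. We integrate over the variables $(x_l)_{l\ne j}$ and put $x_j=z-\sum_{l\neq j}x_l$, so that $F(z)=\int\prod_lv_l(x_l)$. Let $W=\prod_lg_l(x_l)$. Integrating $W$ over all variables except $x_l$ gives

$$W_l(x_l)=g_l(x_l)\,G_l(z-x_l),\qquad \int W_l^s\,\mathrm dx_l=\Phi_l(z).$$

In particular, $0<W_l(x_l)<\infty$ almost everywhere on $\{W>0\}$. On this set,

$$\prod_lv_l=W^{1-a_j}\prod_{l\ne j}g_l^{a_j-a_l}=\prod_{l\ne j}\big(W\,W_l^{s-1}\big)^{(k+1)a_l}\cdot\Big(\prod_{l\ne j}g_l^{1-a_l/a_j}\,W_l^{sa_l/a_j}\Big)^{a_j},$$

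because $(k+1)a_*=1-a_j$ and $(k+1)(1-s)=s$. The integral of $W\,W_l^{s-1}$ is $\Phi_l(z)$. The last bracket is a product of functions of separate variables, and $0<a_l/a_j\le1$. By Hölder's inequality in each variable, its integral is at most $\prod_{l\ne j}\Phi_l(z)^{a_l/a_j}$. The outer exponents $(k+1)a_l$ and $a_j$ add up to $\Theta_k=1$, so one more application of Hölder's inequality proves (2.4). ∎

**Remark 2.4** (Sharpness). For equal exponents, (2.4) is a mixed norm inequality of the type introduced by Blei [4]. For $k=d-1$ the exponent $r$ cannot be increased, as one sees by taking for the $v_l$ indicator functions of a $\delta^{1/2}\times\dots\times\delta^{1/2}\times\delta$ box parallel to a tangent plane. For three $L^{5/4}$ functions in the plane, for example, $r=5/6$. Thus the threshold cannot be reached by estimates that produce an integrable trace, such as Lemma A.1 combined with Young's inequality.

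For the converse direction we factorize images. With the unit vectors $\mathbf e_i$ and $T_yf=f(\cdot-y)$, let $\Delta_t=\prod_{i=1}^d(I-T_{t_i\mathbf e_i})$ for $t\in(0,\infty)^d$.

**Lemma 2.5** (Factorization). *Let $\Theta_k<1$ and $\rho>0$. Let $f:\mathbb R^d\to\mathbb R$ be bounded and compactly supported, and assume that in some affine coordinates*

$$\|\Delta_tf\|_1\le C\prod_{i=1}^d\min(t_i,1)^{1/(k+1)}. \tag{2.5}$$

*Then $f$ is the convolution of a function $g\in L^{p_j}_{\rm loc}(\mathbb R^d)$ with nonnegative functions $v_l\in L^{p_l}$, $l\neq j$, that are supported in $Q_\rho$.*

*Proof.* Since $\rho$ is arbitrary, we may work in the coordinates of (2.5). As $f$ is bounded,

$$\|\Delta_tf\|_{p_j}\le C\prod_i\min(t_i,1)^\gamma,\qquad\gamma=\frac{1-a_j}{k+1}.$$

The assumption $\Theta_k<1$ means $a_*<\gamma$. Choose $\alpha_l>a_l$ with $\alpha=\sum_{l\ne j}\alpha_l<\gamma$.

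Let $Y_\alpha(t)=t^{\alpha-1}\chi_{\{t>0\}}/\Gamma(\alpha)$. Its Laplace transform is $\zeta^{-\alpha}$, so $Y_\alpha*Y_{\alpha'}=Y_{\alpha+\alpha'}$. The mixed Marchaud derivative [17]

$$g_0=\Big(\frac{\alpha}{\Gamma(1-\alpha)}\Big)^d\int_{(0,\infty)^d}\Delta_tf\,\prod_it_i^{-1-\alpha}\,\mathrm dt$$

converges in $L^{p_j}$ and is supported in a translate of $[0,\infty)^d$. For $\operatorname{Re}\zeta>0$ one has $\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-\zeta t})t^{-1-\alpha}\,\mathrm dt=\zeta^\alpha$. Comparing Laplace transforms therefore gives $f=Y_\alpha^{\otimes d}*g_0$.

It remains to truncate the kernels. Let $\kappa_l\geq0$ be the product of $Y_{\alpha_l}$ with a smooth cutoff that equals one on $(-\infty,\rho/2]$ and zero on $[\rho,\infty)$. The smooth function $q_l=Y_{\alpha_l}-\kappa_l$ equals $Y_{\alpha_l}*R_l$, where $R_l=Y_{1-\alpha_l}*q_l'$ is continuous and supported in $[\rho/2,\infty)$. Hence $\kappa_l=Y_{\alpha_l}*(\delta_0-R_l)$. The series

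$$m_l=\delta_0+R_l+R_l*R_l+\cdots$$

is locally finite, and $\kappa_l*m_l=Y_{\alpha_l}$.

Put $v_l=\kappa_l^{\otimes d}$, which lies in $L^{p_l}$ because $\alpha_l>a_l$. Let $g\in L^{p_j}_{\rm loc}$ be the convolution of $g_0$ with all $m_l^{\otimes d}$. All factors are supported in translates of $[0,\infty)^d$, so the convolutions may be rearranged. The convolution of $g$ with all $v_l$ is therefore $Y_\alpha^{\otimes d}*g_0=f$. ∎

We can now prove the first main result.

**Theorem 2.6** (Edges). *Consider the networks of Definition 2.1, and let $1\le k\le d-1$.*

1. *If $\Theta_0\ge1$, every output lies in $C(\overline\Omega)$.*
2. *If $\Theta_k\ge1$, every output $f$ satisfies $\mathcal H^{d-1}(S_f\cap\Gamma)=0$ for every smooth hypersurface $\Gamma\subset\Omega$ with at least $k$ nonzero principal curvatures at each point. For $d=2$ it suffices that $\Gamma$ is of class $C^2$.*

*If $\sigma(t)=t$ for $t\ge0$, both conditions are sharp:*

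3. *If $\Theta_0<1$, every finite sum of functions $\varphi\chi_P$, with $\varphi\in C_c^\infty(\mathbb R^d)$ and $P$ a polytope, is an output.*
4. *If $\Theta_k<1$, every $f\in \mathrm{BV}(\Omega)\cap L^\infty(\Omega)$ that depends on only $k+1$ of the coordinates is an output. In particular, if $\Theta_{d-1}<1$, all bounded functions of bounded variation are outputs.*

*Proof.* **Parts 1 and 2.** We treat part 1 as the case $k=0$. Write $f$ as in (2.2) and extend it to $\mathbb R^d$ by this formula. If $p_0=1$, absorb $v_0$ into $v_1$ and drop the index $0$, which does not change $\Theta_k$. All supports are compact, so we may lower the exponents by replacing $a_l$ with $a_l/\Theta_k$. Thus we assume $\Theta_k=1$ and $p_l>1$ for all $l$.

Let $U$ be the majorant of $|u|$ in (2.2). Choose $w^n\in C_c$ with $w^n\to w$ in $L^{p_L}$. Since $u\in L^1$, the functions $f_n=b+w^n*u$ are continuous, and

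$$|f-f_n|\le U*|w-w^n|.$$

For $k=0$, Young's inequality bounds the right-hand side uniformly by $C\|w-w^n\|_{p_L}$. This proves part 1.

For $k\ge1$, let $(w-w^n)^*=\sup_\epsilon\beta_\epsilon*|w-w^n|$ be the Hardy–Littlewood maximal function, which tends to zero in $L^{p_L}$. By Tonelli's theorem, at every point $z$,

$$E_n(z):=\sup_{\epsilon>0}\beta_\epsilon*|f-f_n|(z)\le U*(w-w^n)^*(z).$$

For any $k$-curved measure $\nu$, Theorem 2.3 gives $\int E_n^r\,\mathrm d\nu\to0$. Along a subsequence, $E_n(z)\to0$ for $\nu$-almost every $z$. At such a point, continuity gives $|f_n(z)-f_m(z)|\le E_n(z)+E_m(z)$, so $f_n(z)$ converges to some $c$. Moreover,

$$\limsup_{\epsilon\to0}\beta_\epsilon*|f-c|(z)\le E_n(z)+|f_n(z)-c|\to0 .$$

Hence $\nu(S_f)=0$. Covering $\Gamma$ by countably many graphs proves part 2.

**Parts 3 and 4.** We first show that every $f$ as in Lemma 2.5 is an output. Take $\rho$ from Lemma A.2. Cut $g$ along a grid of cubes, and split each piece into its positive and negative parts. Only finitely many pieces affect the values on $\Omega$. So $f$ is there a finite signed sum of translates of functions $v_0*\dots*v_L$, with $0\le v_l\in L^{p_l}$ supported in $Q_\rho$.

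Use $v_0$ as input and $v_1,\dots,v_{L-1},\pm v_L$ as kernels. All hidden pre-activations are nonnegative, so $\sigma$ leaves them unchanged. By Lemma A.2, $f$ is an output.

It remains to verify (2.5). In part 4, the zero extension of $f$ is the tensor product of a bounded function $f_1\in \mathrm{BV}(\mathbb R^{k+1})$ with indicator functions of intervals. For each of the $k+1$ variables of $f_1$ we have $\|\Delta_tf_1\|_1\le C\min(t_i,1)$, and we take the geometric mean of these bounds. Each interval contributes a factor $C\min(t_i,1)$. This gives (2.5).

In part 3 we may assume that $P$ is a simplex. Then $\chi_P=h_0\cdots h_d$ with indicator functions $h_i$ of half-spaces that cover $\mathbb R^d$. Expanding $\prod_i(1-h_i)=0$ expresses $\chi_P$ as a linear combination of products of at most $d$ of the $h_i$. In suitable affine coordinates, it thus suffices to consider $f=\varphi\prod_{i\le m}\chi_{\{x_i>0\}}$ with $m\le d$. For every $J\subset\{1,\dots,d\}$, the derivative $(\prod_{i\in J}\partial_i)f$ is a finite measure. Taking $J=\{i:t_i<1\}$ gives (2.5) with $k=0$. ∎

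**Corollary 2.7.** *Let $\sigma$ be the ReLU, $p_0=1$ and $p_1=\dots=p_L=p$. Let $P\Subset\Omega$ be a polytope and $D\Subset\Omega$ a smooth domain.*

1. *$\chi_P$ is an output if and only if $(L-1)(p-1)<1$.*
2. *$\chi_D$ is an output if and only if $d(L-1)(p-1)<1$.*
3. *If $d=2$ and $2(L-1)(p-1)\ge1$, every $C^2$ arc along which an output jumps is a line segment.*

*Proof.* Combine (2.1) with Theorem 2.6. For the second statement, note that all principal curvatures of $\partial D$ are nonzero near a point of maximal distance from the origin. For the third, a $C^2$ arc that is not a segment contains a subarc of nonzero curvature. ∎

**Remark 2.8** (Architectures).

- The loss of continuity for $p<2$ anticipated in [8] occurs only if $L<p/(p-1)$. For five layers in the plane, straight edges need $p<5/4$ and curved edges need $p<9/8$.
- For equal exponents, the thresholds for the occurrence of jumps are the same with a single channel. Indeed, one can take $j=L$, so that $g$ need not be split by sign. If the other factors are supported in $Q_{\rho/(2L)}$, one piece of $g$ reproduces $f$ on a cube of side $\rho$.
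- With skip connections between hidden layers, the majorant in (2.2) becomes a sum over paths. For equal exponents, parts 1 and 2 of Theorem 2.6 then hold with $L$ the number of convolutions on the shortest path.
- For $d=2$, weight decay in one layer is compatible with curved edges exactly if the remaining $a_l$ add up to less than $1/4$.

## 3. The Cost of Edges under $L^2$ Regularization

In this section $\sigma(t)=t_+=\max(t,0)$, the input is a measure of total variation at most one, and all kernels lie in $L^2$. The channel numbers are arbitrary, and no constant depends on them. The penalty is

$$\mathcal R(w,b)=\sum_{l=1}^L\big(\|w_l\|_2^2+|b_l|^2\big).$$

After rescaling we assume $\Omega-\Sigma\subset(-\pi,\pi)^d$. Write $e_\xi(x)=e^{i\xi\cdot x}$. For a real function $f$ on a subset of $\Omega$, let $\|f\|_A$ be the infimum of $\sum_\xi|c_\xi|$ over all representations $f=\operatorname{Re}\sum_{\xi\in\mathbb Z^d}c_\xi e_\xi$ on this subset.

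### 3.1. The Induced Regularizer

A layer that transmits $m$ frequencies with unit gain has squared norm of order $m$. We therefore carry only a few frequencies through the network, as in the bottleneck structure of [21], and create all others in the last hidden layer.

Let $N\ge2$, and let $\zeta_1,\dots,\zeta_n$ be the vectors $\pm2^m\mathbf e_i$ with $1\le2^m\le N$. Thus $n\le C\log N$. Let $V(x)\in\mathbb R^{1+4n^2}$ have the entries

$$1,\qquad\cos(m\,\zeta_i\cdot x),\qquad\sin(m\,\zeta_i\cdot x)\qquad(1\le i\le n,\ 1\le m\le2n).$$

The next proof averages ridge functions, as is done for parities in [2], and uses the ReLU expansion of the exponential from [10].

**Lemma 3.1** (Plane waves from few frequencies). *For every $\xi\in\mathbb Z^d$ with $|\xi|_\infty\le N$ there is a complex measure $\pi_\xi$ of total variation at most $Cn$ such that*

$$e_\xi(x)=\int(\omega\cdot V(x))_+\,\mathrm d\pi_\xi(\omega)\qquad\text{for all }x.$$

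*It is supported on vectors $\omega$ with $|\omega|\le Cn$ and $\|\omega\cdot V\|_\infty\le Cn$.*

*Proof.* By binary expansion, $\xi=\sum_{\iota\in S}\zeta_\iota$ for some $S\subset\{1,\dots,n\}$. Let

$$s(t)=2\sum_{m=1}^{2n}(-1)^{m+1}\frac{\sin(mt)}m .$$

This is a partial Fourier sum of the function $t$ on $(-\pi,\pi)$, and it is bounded uniformly in $n$. Put $\kappa=\frac1{2\pi}\int_{-\pi}^\pi e^{i(s(t)-t)}\,\mathrm dt$. By Parseval's identity,

$$\operatorname{Re}\kappa\ge1-\frac1{4\pi}\int_{-\pi}^\pi(s(t)-t)^2\,\mathrm dt=1-\sum_{m>2n}m^{-2}\ge1-\frac1{2n}.$$

Hence $|\kappa|^{|S|}\ge1/2$.

Let $t=(t_\iota)_{\iota\in S}$ be uniformly distributed on $(-\pi,\pi)^S$, and put $y_t(x)=\sum_{\iota\in S}s(\zeta_\iota\cdot x+t_\iota)$. By the addition formulas, $y_t=\omega_t\cdot V$ with $|\omega_t|\le C\sqrt n$. Also $|y_t|\le T:=Cn$. By periodicity and independence,

$$\mathbb E\big[e^{-i\sum_\iota t_\iota}\,e^{iy_t(x)}\big]=\kappa^{|S|}\,e_\xi(x).$$

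Insert here Taylor's formula, which for $|y|\le T$ reads

$$e^{iy}=e^{-iT}(1)_++ie^{-iT}(y+T)_+-\int_{-T}^Te^{i\theta}(y-\theta)_+\,\mathrm d\theta .$$

The coefficients have total mass $2+2T$. Since one entry of $V$ is constant, the functions $1$ and $y_t-\theta$, $|\theta|\le T$, have the form $\omega\cdot V$ with the required bounds. ∎

**Theorem 3.2** (Weight decay is a Fourier $\ell^1$ penalty). *Let $L\ge2$ and $N\ge2$. With constants depending only on $d,L,\Omega,\Sigma$, the following hold.*

1. *Every output $f=\mathcal{NN}(\mu,w,b)$ satisfies $\|f\|_A\le C(1+\mathcal R(w,b))^{L/2}$.*
2. *Let $f=\operatorname{Re}\sum_{|\xi|_\infty\le N}c_\xi e_\xi$ and $M=\sum_\xi|c_\xi|$. Then $f$ is a uniform limit on $\Omega$ of outputs with $\mathcal R\le C(\log N)^2M^{2/L}$, and on any finite set it coincides with such an output. The input can be chosen independently of $f$ and $N$.*
3. *For an image $U$ on the pixel grid $\Omega\cap\frac{2\pi}N\mathbb Z^d$, let $\mathcal C(U)$ be the infimum of $\mathcal R$ over all networks whose output equals $U$ on the grid. Then*

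$$c\,\|U\|_A^{2/L}-1\le\mathcal C(U)\le C(\log N)^2\,\|U\|_A^{2/L}.$$

*Proof.* **Part 1.** Young's inequality gives $\|u_l\|_2\le C(1+\mathcal R)^{l/2}$ for $1\le l<L$ by induction. Expand $\bar u_{L-1}=\sum_\xi\gamma_\xi e_\xi$ on $(-\pi,\pi)^d$. On $\Omega$ we then have $f=b_L+\sum_\xi\hat w_L(\xi)\gamma_\xi\,e_\xi$. Since $\Sigma$ lies in a translate of $(-\pi,\pi)^d$, the Cauchy–Schwarz inequality and Parseval's identity give $\|f\|_A\le|b_L|+C\|w_L\|_2\|u_{L-1}\|_2$.

**Part 2.** Take $\rho$ from Lemma A.2. Let $\psi=\beta_{\rho/2}$, and let $\psi_l$ be its $l$-fold convolution power. We first treat $\psi_Lf$, using local networks in the sense of Lemma A.2 with input $\delta_0$.

There are orthogonal matrices $O(y)$, made up of plane rotations, with $V(x+y)=O(y)V(x)$. Consequently,

$$(\psi O)*(\psi_lV)=\psi_{l+1}V,\qquad(\psi e_\xi)*(\psi_le_\xi)=\psi_{l+1}e_\xi. \tag{3.1}$$

Use the kernel $\psi V$ in the first layer and $\psi O$ in the following ones, up to layer $L-2$. Signed signals pass through the activation by doubling the channels and using $t=t_+-(-t)_+$. Each of these kernels has $L^2$ norm at most $Cn$, and layer $l$ carries $\psi_lV$.

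Let $\omega$ be as in Lemma 3.1. In layer $L-1$, the kernel $\psi\,\omega^{\top}O$ has norm at most $Cn$ and produces the activation $\psi_{L-1}(\omega\cdot V)_+$. If $L=2$, there are no earlier layers and we use the kernel $\psi\,\omega\cdot V$, with the same bound and the same result.

By (3.1) and Lemma 3.1,

$$\psi_Lf=\operatorname{Re}\sum_\xi c_\xi\int(\psi e_\xi)*\big(\psi_{L-1}(\omega\cdot V)_+\big)\,\mathrm d\pi_\xi(\omega).$$

Write the measures $c_\xi\pi_\xi$ in polar form, and let $M'\le CnM$ be the sum of their total variations. Then $\psi_Lf$ is the mean, with respect to a probability measure on the triples $(\xi,\omega,\theta)$, of the functions

$$F_{\xi,\omega,\theta}=M'\big(\psi\cos(\xi\cdot x+\theta)\big)*\big(\psi_{L-1}(\omega\cdot V)_+\big).$$

These functions depend continuously, in the uniform norm, on parameters from a compact set. So $\psi_Lf$ is a uniform limit of finite convex combinations of them. On a finite set it equals such a combination, because the mean of a random vector in finite dimensions lies in the convex hull of its range.

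A convex combination with weights $\lambda_i$ is realized by one channel per term in layer $L-1$, with the incoming and the outgoing kernel both multiplied by $\sqrt{\lambda_i}$. Then $\|w_{L-1}\|_2\le Cn$ and $\|w_L\|_2\le CnM$, so $\prod_l\|w_l\|_2\le Cn^LM$. The biases vanish and $\sigma$ is positively homogeneous. We may therefore rescale the layers to have equal norms, which gives $\mathcal R\le Cn^2M^{2/L}$.

Finally, $\sum_{y\in\rho\mathbb Z^d}\rho^d\psi_L(\cdot-y)=1$, since the same identity holds almost everywhere for $\psi$. Only boundedly many terms meet $\Omega$. Apply the construction to each $\rho^df(\cdot+y)$ and assemble the results by Lemma A.2. The input consists of boundedly many Dirac masses at fixed positions, and normalizing it changes $w_1$ by a bounded factor.

**Part 3.** The lower bound follows from part 1. On the grid, frequencies can be reduced modulo $N$ without increasing $\sum_\xi|c_\xi|$, so part 2 gives the upper bound. ∎

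For linear single-channel networks with kernels of full size, the corresponding cost is proportional to $\sum_\xi|c_\xi|^{2/L}$ [7]. In wide ReLU networks, the exponent thus moves outside the sum.

### 3.2. Network Training

We now fit a network to an image $y$ by means of the functional

$$\mathcal E_\lambda(\mu,w,b)=\|\mathcal{NN}(\mu,w,b)-y\|_2^2+\lambda\mathcal R(w,b),\qquad0<\lambda\le\tfrac14 .$$

Since the width is unrestricted, we call a network *trained* if its energy is at most twice the infimum of $\mathcal E_\lambda$.

**Theorem 3.3** (Blurring of edges). *Let $D\Subset\Omega$ be a smooth domain, $P\Subset\Omega$ a polytope, and $q=L/(d-1)$. The constants may now depend on $D$ and $P$.*

1. *Every output satisfies $\|f-\chi_D\|_2^2\ge c\,(1+\mathcal R)^{-q}$.*
2. *For $N\ge2$, squared error at most $C/N$ is achieved for $\chi_D$ with $\mathcal R\le CN^{1/q}(\log N)^2$, and for $\chi_P$ with $\mathcal R\le C(\log N)^{2+2d/L}$.*
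3. *With $\Lambda=\log(1/\lambda)$, the output $f_\lambda$ of every trained network satisfies*

$$\begin{aligned}c\,\lambda^{\frac L{L+d-1}}\Lambda^{-2q}\le\|f_\lambda-y\|_2^2&\le C\lambda^{\frac L{L+d-1}}\Lambda^2&&\text{if }y=\chi_D,\\ \|f_\lambda-y\|_2^2&\le C\lambda\,\Lambda^{2+2d/L}&&\text{if }y=\chi_P.\end{aligned}$$

*Proof.* **Part 1.** Choose a point of $\partial D$ where all principal curvatures are nonzero. After a rotation, $D=\{x_d>\phi(x')\}$ near this point. Let $\nu$ be a corresponding $(d-1)$-curved measure with small support and $\int\eta=1$. Let $\Psi$ be the $d$-th derivative of a test function on $\mathbb R$, chosen such that $\int_0^\infty\Psi=1$. Then $|\hat\Psi(t)|\le C|t|^{(d-1)/2}$ for all $t$.

For small $\delta>0$, the function

$$K(x)=\eta(x')\,\delta^{-1}\Psi\big((x_d-\phi(x'))/\delta\big)$$

is supported in $\Omega$ and satisfies $\int\chi_DK=1$ and $\|K\|_2\le C\delta^{-1/2}$. By Lemma A.1, $|\hat K(\xi)|=|\hat\nu(\xi)\hat\Psi(\delta\xi_d)|\le C\delta^{(d-1)/2}$ for all $\xi\in\mathbb R^d$. Therefore

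$$1=\int(\chi_D-f)K+\int fK\le C\delta^{-1/2}\|f-\chi_D\|_2+C\delta^{(d-1)/2}\|f\|_A .$$

By Theorem 3.2, the last term is at most $1/2$ for $\delta=c(1+\mathcal R)^{-q}$, and the claim follows.

**Part 2.** Both images satisfy $\|y-T_ty\|_2^2\le C|t|$. Averaging over $t\in Q_{1/N}$ shows that their Fourier coefficients obey $\sum_{|\xi|_\infty>N}|c_\xi|^2\le C/N$. The Cauchy–Schwarz inequality on dyadic shells then gives $\sum_{|\xi|_\infty\le N}|c_\xi|\le CN^{(d-1)/2}$.

For $\chi_P$ we use the decomposition from the proof of Theorem 2.6, with $\varphi=1$ on $P$. The mixed derivatives of each term are finite measures. Its Fourier transform is thus bounded by $C\prod_i(1+|\xi\cdot\mathbf b_i|)^{-1}$ for some basis $(\mathbf b_i)_i$. Comparison with an integral gives $\sum_{|\xi|_\infty\le N}|c_\xi|\le C(\log N)^d$. In both cases, apply Theorem 3.2 to the partial Fourier sum.

**Part 3.** For $\chi_P$, use part 2 with $N=\lceil1/\lambda\rceil$. For $\chi_D$, the choice $N=\lceil\lambda^{-q/(q+1)}\rceil$ gives $\mathcal E_\lambda\le C\lambda^{q/(q+1)}\Lambda^2$ for every trained network. As $q/(q+1)=L/(L+d-1)$, this is the upper bound. It also implies $1+\mathcal R\le C\lambda^{-1/(q+1)}\Lambda^2$, so part 1 yields the lower bound. ∎

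## 4. Consequences for Networks on Pixel Grids

Following [8, Section 3], we regard a discrete CNN of resolution $h$ as acting on piecewise constant functions, with a mesh in each layer that is a fixed multiple of $h$. The discrete convolution with $w_l^h$ is the convolution with the measure $\omega_l^h$ that places the integral of $w_l^h$ over each pixel at the center of that pixel.

Between layers, the activations may be down- or upsampled. We assume that each new value lies between the minimum and the maximum of the old values within distance $Ch$. This covers strides, max and average pooling, and bilinear interpolation.

**Theorem 4.1** (Infinite resolution limits). *Fix the depth, the channel numbers and the sampling factors. Assume that the outputs $f^h$ converge to $f$ in the sense of distributions on $\Omega$ as $h\to0$, and that*

$$\sup_h\Big(\|\mu^h\|_{p_0}+\sum_{l=1}^L\big(\|w_l^h\|_{p_l}+|b_l^h|\big)\Big)<\infty .$$

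*Then $f$ satisfies the conclusions of parts 1 and 2 of Theorem 2.6.*

*Proof.* For every $K$ there is $K'$ such that each $v\ge0$ that is constant on the pixels of one of the grids satisfies

$$\sup_{x+Q_{Kh}}v\le C\,\beta_{K'h}*v(x).$$

In the proof of Lemma 2.2, each resampling and each replacement of $w_l^h$ by $\omega_l^h$ therefore adds only a constant and a convolution with $\beta_{K'h}$. These can be absorbed into the $v_l$. We obtain

$$f^h=b_L^h+\omega_L^h*u^h,\qquad|u^h|\le v_0^h*\dots*v_{L-1}^h,$$

with uniformly bounded supports and with $v_l^h$ bounded in $L^{p_l}$. By Young's inequality, $u^h$ is bounded in $L^{p_1}$.

Pass to a subsequence along which $b_L^h$ converges and $w_L^h$, $u^h$ and the $v_l^h$ converge weakly, with $v_0^h$ converging as a measure if $p_0=1$. Testing with Lipschitz functions shows that $\omega_L^h$ has the same limit as $w_L^h$. Convolution is jointly weak-$*$ sequentially continuous on measures of uniformly bounded mass and support. Moreover, $\int|u|\varphi$ is weakly lower semicontinuous in $u$ for $0\le\varphi\in C_c$. Hence the limits satisfy (2.2), which is all that the proof of parts 1 and 2 used. ∎

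In particular, if $\Theta_{d-1}\ge1$ and networks with bounded inputs reproduce a ball as $h\to0$, their parameters are unbounded, whatever the training algorithm. The inputs need not converge, so the pixelwise noise used as input of the deep image prior is covered.

## 5. Conclusion

Whether a CNN with $L^p$ kernels can generate an edge is decided jointly by the exponent, the depth and the curvature of the edge. For planar images, the full model of bounded functions of bounded variation is available exactly when $p<1+\frac1{2(L-1)}$. A penalty intended to allow general edges in a deep network must therefore be close to $L^1$. Ordinary weight decay acts like a Fourier $\ell^1$ penalty on the image and blurs curved edges much more than straight ones.

**Limitations.** As in [8], the kernels keep their physical size as the resolution grows. The constructions use a suitably chosen input, as in generative models, whereas the obstructions hold for every input of the stated class. Theorem 2.6 concerns representability and does not assert that a minimizer for fixed $\lambda>0$ has jumps. For $0<k<d-1$ its sharpness is shown by cylinders, not for each individual hypersurface. Matching rates are obtained only for $p=2$ and unrestricted width, and we do not claim that the logarithmic factors are optimal.

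## References

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
2. N. Ardeshir, D. Hsu, and C. Sanford, *Intrinsic dimensionality and generalization properties of the R-norm inductive bias*, COLT, 2023; arXiv:2206.05317.
3. A. Auras, M. Burger, S. Kabri, M. Moeller, and M. Schopf-Kuester, *A neural operator view on U-Nets for inverse imaging problems*, arXiv:2608.05839, 2026.
4. R. C. Blei, *Fractional Cartesian products of sets*, Ann. Inst. Fourier, 29 (1979).
5. A. Chambolle, M. Holler, and T. Pock, *A convex variational model for learning convolutional image atoms from incomplete data*, J. Math. Imaging Vision, 62 (2020).
6. D.-A. Geba, A. Greenleaf, A. Iosevich, E. Palsson, and E. Sawyer, *Restricted convolution inequalities, multilinear operators and applications*, arXiv:1209.6574, 2012.
7. S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, *Implicit bias of gradient descent on linear convolutional networks*, NeurIPS, 2018.
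8. A. Habring and M. Holler, *A note on the regularity of images generated by convolutional neural networks*, arXiv:2204.10588, 2022.
9. M. Jagadeesan, I. Razenshteyn, and S. Gunasekar, *Inductive bias of multi-channel linear convolutional networks with bounded weight norm*, COLT, 2022; arXiv:2102.12238.
10. J. M. Klusowski and A. R. Barron, *Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls*, IEEE Trans. Inform. Theory, 64 (2018).
11. W. Littman, *Fourier transforms of surface-carried measures and differentiability of surface averages*, Bull. Amer. Math. Soc., 69 (1963).
12. W. Littman, *$L^p$–$L^q$-estimates for singular integral operators arising from hyperbolic equations*, Proc. Sympos. Pure Math., 23 (1973).
13. D. Müller, F. Ricci, and J. Wright, *A maximal restriction theorem and Lebesgue points of functions in $\mathcal F(L^p)$*, arXiv:1612.04880, 2016.
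14. G. Ongie and R. Parhi, *Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks*, arXiv:2606.14954, 2026.
15. O. Ronneberger, P. Fischer, and T. Brox, *U-net: Convolutional networks for biomedical image segmentation*, MICCAI, 2015.
16. L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992).
17. S. G. Samko, A. A. Kilbas, and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.
18. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
19. R. S. Strichartz, *Convolutions with kernels having singularities on a sphere*, Trans. Amer. Math. Soc., 148 (1970).
20. D. Ulyanov, A. Vedaldi, and V. Lempitsky, *Deep image prior*, CVPR, 2018.
21. Y. Wen and A. Jacot, *Which frequencies do CNNs need? Emergent bottleneck structure in feature learning*, ICML, 2024; arXiv:2402.08010.

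## Appendix A. Auxiliary Results Used in the Main Proofs

The first lemma is classical [11, 12, 19]. We recall the argument to make clear that $C^2$ regularity suffices for curves.

**Lemma A.1** (Littman, Strichartz). *A $k$-curved measure $\nu$ satisfies, in the coordinates of its definition,*

$$|\hat\nu(\xi)|\le C(1+|\xi_d|)^{-k/2}\qquad\text{and}\qquad\|\nu*g\|_{k+2}\le C\|g\|_{(k+2)/(k+1)} .$$

*Proof.* For smooth $\phi$, the decay is the theorem of [11]. For $d=2$ and $\phi\in C^2$, it is van der Corput's second derivative estimate [18, Chapter VIII].

Consider the Fourier multipliers $(1+i\xi_d)^{-\zeta}\hat\nu(\xi)$ for $-k/2\le\operatorname{Re}\zeta\le1$. For $\operatorname{Re}\zeta=-k/2$ they are bounded, so they act on $L^2$. For $\operatorname{Re}\zeta=1$ the convolution kernel is

$$\eta(x')\,t^{\zeta-1}e^{-t}\chi_{\{t>0\}}/\Gamma(\zeta),\qquad t=x_d-\phi(x').$$

It is bounded, so the operator maps $L^1$ to $L^\infty$. In both cases the norms grow at most exponentially in $|\operatorname{Im}\zeta|$. Stein's interpolation theorem at $\zeta=0$ gives the second estimate. ∎

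The second lemma handles the padding. Fix $\rho>0$ so small that, with $\tau=(L+1)\rho$, we have $Q_{4\tau}\subset\Sigma$ and all sides of $\Omega$ are longer than $6\tau$. A *local network* is a network on $\mathbb R^d$, without padding and with zero biases, whose input and kernels are supported in $Q_\rho$.

**Lemma A.2** (Assembling local networks). *Let $\sigma(0)=0$. Every finite sum of translates of outputs of local networks is, on $\Omega$, an output in the sense of Definition 2.1, with zero biases. The total variation of the input and the quantities $\|w_l\|_2^2$ are at most the sums of those of the local networks.*

*Proof.* Sums are realized by running networks in separate channels, so it suffices to treat one translate $F(\cdot-y)$. As $F$ is supported in $Q_\tau$, we may assume $y\in\overline\Omega+Q_\tau$. Let $x$ be the point nearest to $y$ with $x+Q_{2\tau}\subset\overline\Omega$, so that $y-x\in Q_{3\tau}$. Translate the input by $x$ and the last kernel by $y-x$. The latter is then supported in $Q_{4\tau}\subset\Sigma$.

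By induction, $u_l$ is for $l<L$ the translate of the local activation and is supported in $x+Q_{(l+1)\rho}$. Indeed, its mirror images do not meet $\overline\Omega+Q_\rho$, so they do not affect the next hidden layer.

It remains to check that the mirror images of $u_{L-1}$ do not contribute to the output on $\Omega$. Each of them lies beyond some face of $\Omega$. By symmetry, let $\Omega=\prod_i(0,\ell_i)$ and let the face be $\{z_i=0\}$. The mirror image is supported in $\{z_i\le-x_i+L\rho\}$, so its contribution is supported in

$$\{z_i\le-x_i+\tau+(y_i-x_i)\}.$$

If $y_i\le x_i$, this bound is at most $-\tau$. Otherwise $x_i=\ell_i-2\tau$, and the bound is at most $6\tau-\ell_i<0$. In both cases the contribution vanishes on $\Omega$. ∎
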